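# Schrödinger System Over A Compact Connected Lie Group: A Proof By Kernel Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof that the Schrödinger system on a compact connected Lie group has a positive continuous solution, unique up to reciprocal scaling. We split a positive constant off the heat kernel and use the free scaling to set its contribution equal to one. The resulting recursion increases from the zero function. A single integral identity bounds the iterates and shows that their limit solves the original system. Uniqueness holds because this limit lies below every other normalized solution and has the same integral. No contraction estimate, compactness in function space, truncation, or fixed point theorem is needed. We also recover the linear convergence of the Sinkhorn recursion.

## I. Introduction

The Schrödinger bridge problem (SBP) asks for the cheapest feedback that carries a diffusion from one probability density function (PDF) to another in a given time [1]. Its solution is encoded in two coupled integral equations, the Schrödinger system. Mahmood, Halder and Akhtar [2, Theorem 1] showed that on a compact connected Lie group, with positive continuous endpoint PDFs, this system is uniquely solvable up to scaling. Here we give a simpler proof of their theorem.

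Results of this type are classical; see [3] for kernels bounded above and below, and [4] for a survey. The standard proofs take one of three routes. The first is contraction, either in Hilbert's projective metric [2], [5], [6] or in the oscillation seminorm [7]. The second is compactness, through a topological fixed point theorem [8] or a variational problem [9], [10]. The third is Fortet's truncated monotone iteration [11]–[13], which is the closest to ours.

We keep Fortet's use of order and of conservation of mass, but replace truncation by a splitting of the kernel. That device comes from the linear theory of Markov chains, where one subtracts a rank-one minorant and constructs the invariant measure as a minimal solution [14]. Our recursion also resembles that of Galichon, Kominers and Weber [15] for finite matching markets. There, the terms for unmatched agents that let the iteration start monotonically are part of the model, whereas ours is extracted from the kernel. To our knowledge, this combination has not been used to solve the Schrödinger system.

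The contributions are:

1. an order-preserving map that can be iterated from zero, together with a balance identity for it (Lemmas 1 and 2),
2. from these, existence and uniqueness in the full generality of [2, Theorem 1] (Theorem 1), and
3. a short derivation, by a classical oscillation estimate, of the accompanying convergence statement [2, Corollary 1] (Corollary 1).

Sec. II fixes notation and Sec. III states the problem. Sec. IV presents the construction and the main result. Sec. V works out two examples, and Sec. VI concludes. The Appendix contains the proofs.

## II. Preliminaries

**Functions on the Group.** Let $\mathsf G$ be a compact connected Lie group with a left-invariant Riemannian metric and Haar measure $\mu$. We abbreviate $\int f:=\int_{\mathsf G}f\,\mathrm d\mu$. Write $C_+(\mathsf G)$ for the strictly positive continuous functions and $L^1_+(\mathsf G)$ for the nonnegative integrable ones. Products, quotients and inequalities of functions are pointwise.

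**Heat Kernel.** Fix $\sigma>0$, and let $T_t:=\exp(t\sigma^2\Delta_{\mathsf G}/2)$, where $\Delta_{\mathsf G}$ is the Laplace–Beltrami operator. For $t>0$,

$$(T_tf)(R)=\int_{\mathsf G}k_t(R,Q)f(Q)\,\mathrm d\mu(Q),$$

and the kernel $k_t$ is continuous, symmetric and strictly positive on $\mathsf G\times\mathsf G$ [16, Ch. 7 and Corollary 8.12]. These standard facts, which [2] also uses, are all we need from geometry.

Put $T:=T_1$. Since $\mathsf G$ is compact, we can fix constants with

$$0<m\le k_1\le M<\infty. \tag{1}$$

By symmetry and Fubini's theorem, $\int f\,Tg=\int g\,Tf$ for integrable $f,g$.

**Hilbert's Projective Metric.** For $f,g\in C_+(\mathsf G)$, let

$$d_H(f,g):=\log\frac{\max(f/g)}{\min(f/g)}.$$

This is needed only for Corollary 1.

## III. Problem Formulation

The SBP of [2] is to minimize $\mathbb E\int_0^1\frac12\|\Omega\|_2^2\,\mathrm dt$ over feedback laws $\Omega(R,t)$, subject to

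$$\mathrm dR=R\,\widehat\Omega\,\mathrm dt+\sigma\sum_{i=1}^nRe_i\circ\mathrm dW^i_t,\qquad R(0)\sim\rho_0,\quad R(1)\sim\rho_1.$$

Here $e_1,\dots,e_n$ is an orthonormal basis of the Lie algebra, $\widehat\Omega:=\sum_i\Omega_ie_i$, and $W$ is a standard Brownian motion in $\mathbb R^n$. In [2, Sec. IV-B], the conditions for optimality are reduced to the following problem, which is the subject of the main theorem there and here.

**Problem 1.** *Given $\rho_0,\rho_1\in C_+(\mathsf G)$ with $\int\rho_0=\int\rho_1=1$, find all $\varphi_1,\widehat\varphi_0\in C_+(\mathsf G)$ such that*

$$\rho_0=\widehat\varphi_0\,T\varphi_1,\qquad \rho_1=\varphi_1\,T\widehat\varphi_0. \tag{2}$$

## IV. A Monotone Solution

### A. Preparatory results

Split the heat operator as

$$Tv=m\int v+Kv, \tag{3}$$

where $K$ is the integral operator with kernel $k_1-m\ge0$. Reciprocal scaling allows us to look for a solution with $m\int\widehat\varphi_0=1$, and for such a solution $T\widehat\varphi_0=1+K\widehat\varphi_0$. This suggests defining, for $v\in L^1_+(\mathsf G)$,

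$$A(v):=\frac{\rho_1}{1+Kv},\qquad \Psi(v):=\frac{\rho_0}{T(A(v))}. \tag{4}$$

**Lemma 1 (Order and continuity).** *The maps $A$ and $\Psi$ take $L^1_+(\mathsf G)$ into $C_+(\mathsf G)$. If $v\le w$, then $\Psi(v)\le\Psi(w)$. If $v_j\to v$ in $L^1$, then $\Psi(v_j)\to\Psi(v)$ uniformly.*

**Lemma 2 (Balance identity).** *For $v\in L^1_+(\mathsf G)$ and $u:=A(v)$,*

$$\Big(1-m\int v\Big)\int u=\int\big(\Psi(v)-v\big)\,Tu. \tag{5}$$

Thus $v\le\Psi(v)$ forces $m\int v\le1$, and $v=\Psi(v)$ forces $m\int v=1$. The first implication will bound the iterates, and the second will return us to (2).

### B. The Schrödinger system

**Theorem 1 (Existence and uniqueness).** *Let $\mathsf G$ be a compact connected Lie group, and let $\rho_0,\rho_1\in C_+(\mathsf G)$ be PDFs. Then (2) has a solution $\varphi_1,\widehat\varphi_0\in C_+(\mathsf G)$. The solutions in $C_+(\mathsf G)\times C_+(\mathsf G)$ are exactly the pairs $(\alpha\varphi_1,\widehat\varphi_0/\alpha)$ with $\alpha>0$.*

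The solution is constructed as $\varphi_1=A(\widehat\varphi_0)$, where $\widehat\varphi_0$ is the increasing uniform limit of

$$v_0:=0,\qquad v_{j+1}:=\Psi(v_j). \tag{6}$$

**Remark 1 (Comparison with earlier proofs).** The usual Sinkhorn map

$$F(f):=\frac{\rho_1}{T(\rho_0/Tf)} \tag{7}$$

is homogeneous of degree one, and the standard proofs spend their effort on this degeneracy.

- A contraction proof works modulo scalars. It needs a contraction estimate, completeness, and a final step showing that the eigenvalue obtained equals one.
- A compactness proof needs a compact set of normalized potentials, a fixed point theorem or an optimality condition, and a separate argument for uniqueness.
- Fortet's proof truncates the iterates. It must then show that the limit does not vanish and that the truncation is inactive there, and it too treats uniqueness separately [13, Secs. 3 and 5].

The map $\Psi$ is not homogeneous, and $\Psi(0)>0$. Hence (6) increases without any correction and cannot collapse to zero. Its limit is automatically the least fixed point, which gives uniqueness. What remains to be checked is the two-line identity (5).

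Theorem 1 also leads quickly to the convergence of the unmodified recursion.

**Corollary 1 (Sinkhorn recursion).** *Let $q:=1-m/M\in[0,1)$. For any $f_0\in C_+(\mathsf G)$, the iterates $f_{j+1}:=F(f_j)$ converge uniformly to a fixed point $\alpha\varphi_1$ of $F$, with $\alpha>0$, and*

$$d_H(f_j,\varphi_1)\le q^j\big(e^{d_H(f_0,\varphi_1)}-1\big).$$

The estimate behind Corollary 1 is the classical oscillation argument of Doeblin and Hopf (see [17]). Its constant $q$ is weaker than the one obtainable from Birkhoff's theorem [5]. It plays no part in the proof of Theorem 1.

With $\varphi(\cdot,t):=T_{1-t}\varphi_1$ and $\widehat\varphi(\cdot,t):=T_t\widehat\varphi_0$, the PDF and the controller of [2] are

$$\rho=\varphi\,\widehat\varphi,\qquad \Omega=\sigma^2\big(R^{-1}\operatorname{grad}\log\varphi\big)^\vee, \tag{8}$$

where $\vee$ inverts the hat map. Neither depends on $\alpha$.

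## V. Illustrative Examples

We describe a family for which (6) can be followed by hand. Normalize $\mu(\mathsf G)=1$, so that $T1=1$ and $m\le 1$. Take any PDF $\rho_1\in C_+(\mathsf G)$ and put $\rho_0:=T\rho_1$. For a constant $c\ge0$, (4) gives $\Psi(c)=1+(1-m)c$. Therefore

$$v_j=\frac{1-(1-m)^j}{m}\ \uparrow\ \frac1m=\widehat\varphi_0,\qquad \varphi_1=m\rho_1.$$

### A. SBP on $\mathsf{SO}(2)$

Let $\rho_1=1+\beta\cos\theta$ with $0<\beta<1$, and put $\beta_t:=\beta e^{-\sigma^2(1-t)/2}$. Then (8) becomes

$$\rho=1+\beta_t\cos\theta,\qquad \Omega=-\frac{\sigma^2\beta_t\sin\theta}{1+\beta_t\cos\theta}.$$

For $\sigma=2$ we have $k_1\ge1-2\sum_{\ell\ge1}e^{-2\ell^2}>0.7$. With $m=0.7$, the iterates are $0,\ 1,\ 1.3,\ 1.39,\ 1.417,\dots$, increasing to $10/7$.

### B. SBP on $\mathsf{SO}(3)$

With the standard hat map, $\Delta_{\mathsf G}\operatorname{tr}R=-2\operatorname{tr}R$. Let $\rho_1=1+\beta\operatorname{tr}R$ with $0<\beta<1$, and put $\beta_t:=\beta e^{-\sigma^2(1-t)}$. Then

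$$\rho=1+\beta_t\operatorname{tr}R,\qquad \Omega=-\frac{\sigma^2\beta_t\,(R-R^\top)^\vee}{1+\beta_t\operatorname{tr}R}.$$

## VI. Concluding Remarks

Splitting a constant off the heat kernel reduces the solvability of the Schrödinger system to the fact that an increasing sequence with bounded integrals converges. The group structure is never used. The same proof applies to any continuous, symmetric, strictly positive kernel on a compact metric space with a finite Borel measure, and in particular to the heat kernel of any closed connected Riemannian manifold.

## Appendix

*Proof of Lemma 1.* The operators $K$ and $T$ have continuous kernels with values in $[0,M]$. They therefore preserve order and are bounded linear maps from $L^1$ to $C(\mathsf G)$. Since $1+Kv\ge1$, we have $A(v)\in C_+(\mathsf G)$. Then $T(A(v))\ge m\int A(v)>0$, so $\Psi(v)\in C_+(\mathsf G)$.

Each of the two divisions in (4) reverses order, so $\Psi$ preserves it. If $v_j\to v$ in $L^1$, then $Kv_j\to Kv$ uniformly. Uniform convergence passes through $T$ and through both divisions, because the limiting denominators are bounded away from zero. ∎

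*Proof of Lemma 2.* By (4), (3) and the symmetry of $T$,

$$\int\rho_1=\int u\,(1+Kv)=\Big(1-m\int v\Big)\int u+\int v\,Tu,\qquad \int\rho_0=\int\Psi(v)\,Tu.$$

Since $\int\rho_1=\int\rho_0$, this is (5). ∎

*Proof of Theorem 1.* **Existence.** In (6) we have $v_0=0\le v_1$, so $v_j\le v_{j+1}=\Psi(v_j)$ for all $j$ by Lemma 1. Then (5) gives $m\int v_j\le1$. By monotone convergence, the pointwise limit $v$ is integrable and $v_j\to v$ in $L^1$. Lemma 1 now yields $v=\Psi(v)\in C_+(\mathsf G)$.

Applying (5) to $v$ gives $m\int v=1$, that is, $1+Kv=Tv$. With $u:=A(v)\in C_+(\mathsf G)$, the equations (4) read $u=\rho_1/Tv$ and $v=\rho_0/Tu$. Thus $(\varphi_1,\widehat\varphi_0):=(u,v)$ solves (2), and so do its reciprocal rescalings.

**Uniqueness.** Let $(z,w)$ be any solution in $C_+(\mathsf G)\times C_+(\mathsf G)$, rescaled so that $m\int w=1$. Then $1+Kw=Tw$, so $z=A(w)$ and $w=\Psi(w)$. From $v_0=0\le w$, Lemma 1 gives $v_j\le w$ for all $j$, and hence $v\le w$. As $\int v=\int w=1/m$, the two functions agree almost everywhere. Therefore $w=\Psi(w)=\Psi(v)=v$ and $z=A(v)=u$. ∎

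*Proof of Corollary 1.* Write $(u,v):=(\varphi_1,\widehat\varphi_0)$ and $\delta:=m/M$. Suppose $au\le f\le bu$ with $a>0$, and let $c:=\int f/\int u\in[a,b]$. By (1), $Tu\le M\int u$, so

$$T(f-au)\ge m(c-a)\int u\ge\delta(c-a)\,Tu.$$

In the same way, $T(bu-f)\ge\delta(b-c)\,Tu$. Hence

$$a'\,Tu\le Tf\le b'\,Tu,\qquad a':=qa+\delta c,\quad b':=qb+\delta c.$$

By (2), this gives $v/b'\le\rho_0/Tf\le v/a'$, and then $a'u\le F(f)\le b'u$. The interval $[a',b']$ lies in $[a,b]$ and has length $q(b-a)$.

Start from $a_0:=\min(f_0/u)$ and $b_0:=\max(f_0/u)$. We obtain nested intervals $[a_j,b_j]$ of length $q^j(b_0-a_0)$ that contain the range of $f_j/u$. They shrink to a point $\alpha\ge a_0>0$, so $f_j\to\alpha u$ uniformly, and $F(\alpha u)=\alpha u$ by (2). Finally,

$$d_H(f_j,u)\le\log\frac{b_j}{a_j}\le\frac{b_j-a_j}{a_0}=q^j\big(e^{d_H(f_0,u)}-1\big).\qquad∎$$
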